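\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\thr}{\mathsf{thr}}
\newcommand{\JY}{\textup{\textsf{JY}}}
\newcommand{\LN}{\textup{\textsf{LN}}}
\newcommand{\ve}{\varepsilon}

\title{The Number of Iterations of Eigenvalue Thresholding\\ for Positive Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Yao extended the Luby--Nisan algorithm from positive linear programs to positive semidefinite programs by adding a rule that moves an eigenvalue threshold. For $m\ge n$ constraints of dimension $n$ and approximation factor $1+O(\delta)$, they proved a bound of $O(\delta^{-26}\log^{13}n\log m)$ iterations. We determine how far this bound can be lowered. Their algorithm always stops after $O(\delta^{-7}\log^3 n\log m)$ iterations. The added rule can also be deleted: after the same preprocessing, the plain Luby--Nisan iteration with suitable parameters stops after $O(\delta^{-3}\log n\log m\log(m/\delta))$ iterations. For small $\delta$ and $n$ at least a fixed power of $\delta^{-1}\log m$, we construct non-commuting instances that attain both bounds up to a factor $O(\log(\delta^{-1}\log m))$. The factor is constant once $\log m\ge\log n\cdot\log(\delta^{-1}\log m)$. The lower bounds concern these algorithms in exact arithmetic, and not the problem itself.
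\end{abstract}

\section{Introduction}

Luby and Nisan~\cite{LN} showed that positive linear programs can be approximated in polylogarithmic parallel time, whatever their width. Jain and Yao~\cite{JY} proved the same for positive semidefinite programs. These are the pairs
\[
P:\ \min\{\tr CX:\ \tr A_iX\ge b_i\ \ \forall i,\ X\ge0\},\qquad
D:\ \max\Big\{\sum_i b_iy_i:\ \sum_i y_iA_i\le C,\ y\ge0\Big\},
\]
with $n\times n$ matrices $C,A_1,\dots,A_m\ge0$ and numbers $b_i\ge0$. Inequalities between matrices refer to the L\"owner order.

Both algorithms follow one scheme, which we call \emph{eigenvalue thresholding}. It keeps weights $y_i$ and computes the projector $\Pi$ onto the eigenvectors of $M=\sum_iy_iA_i$ whose eigenvalues reach a threshold. It then adds a multiple of $\Pi$ to the primal solution and lowers each $y_i$ according to $\tr A_i\Pi$. If the $A_i$ commute, the large eigenvalues soon fall below the threshold. Otherwise their eigenvectors can turn away from the constraints that were lowered, while the eigenvalues hardly move. For this reason Jain and Yao add a rule that lowers the threshold until few eigenvalues lie just beneath it. They obtain a factor $1+5\sqrt\ve$ after $O(\ve^{-13}\log^{13}n\log m)$ iterations.

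In this work we ask how much of that bound is really caused by non-commutativity, and whether the extra rule is needed. Write $\delta=\sqrt\ve$. Let \JY{} be the algorithm of~\cite{JY} as published. Let \LN{} be the same iteration without the extra rule, with the default parameters of Section~\ref{sec:alg}. Suppose that $\delta$ is small and $m\ge n\ge(\delta^{-1}\log m)^{C_1}$ for a large constant $C_1$. We prove the following bounds on the worst-case number of iterations, where $L_0=\Theta(\min\{\log n,\ \log m/\log(\delta^{-1}\log m)\})$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
 & upper bound & lower bound & commuting inputs\\ \hline
\JY & $O(\delta^{-7}\log^3n\log m)$ & $\Omega(\delta^{-7}L_0\log^2n\log m)$ & $O(\delta^{-6}\log^2n\log^2m)$\\
\LN & $O(\delta^{-3}\log n\log^2m)$ & $\Omega(\delta^{-3}L_0\log^2m)$ & $O(\delta^{-3}\log n\log m)$
\end{tabular}
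\end{center}
The first two columns agree up to a constant if $\log m\ge\log n\cdot\log(\delta^{-1}\log m)$. For smaller $m$ we leave a gap of $O(\log(\delta^{-1}\log m))$. So the bound $\ve^{-13}\log^{13}n\log m$ of~\cite{JY} can be improved to $\ve^{-7/2}\log^3n\log m$, and no further. The extra rule is unnecessary. Without it, retuning the remaining parameters brings the exponent of $1/\delta$ down to $3$, and our lower bound holds for the other admissible tunings as well. Finally, non-commutativity has a real cost. For $m$ polynomial in $n$, and up to the gap just mentioned, it costs \JY{} a factor of at least $1/\delta$ and \LN{} a factor of at least $\log m$.

Later solvers replaced thresholding by the matrix exponential. Peng, Tangwongsan and Zhang~\cite{PTZ} and Allen-Zhu, Lee and Orecchia~\cite{ALO} need $\widetilde O(\delta^{-3})$ iterations, and report $\widetilde O(\delta^{-2})$ with a further refinement. The difficulty of transferring linear programming analyses to matrices is surveyed in~\cite{JLLPT}. Our upper bounds do not give a faster solver than these. They show that the iteration of 1993 already reaches $\widetilde O(\delta^{-3})$ on semidefinite programs, although its original analysis gave $\widetilde O(\delta^{-4})$ even for linear programs. The earlier lower bounds that we know use linear programs. Klein and Young~\cite{KY} prove a $\delta^{-2}$ dependence for Dantzig--Wolfe methods. Diakonikolas and Kornowski~\cite{DK} prove that deterministic algorithms need $\Omega(\delta^{-1}\log(1/\delta))$ matrix-vector products. These results cover whole classes of algorithms. However, they give smaller powers of $1/\delta$ and cannot separate commuting from non-commuting inputs.

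Our upper bounds replace the key lemma of~\cite{JY}, which follows the \emph{sum} of the large eigenvalues. We follow the \emph{product} of their distances to the threshold. A short determinant argument shows that this product shrinks in every iteration, however the eigenvectors turn. The distances could still shrink geometrically without reaching zero. A second lemma excludes this, because the many weights that are lowered only slightly push every large eigenvalue down by an inverse polynomial amount. Our examples realize exactly this behaviour. They use a chain of constraints with a tridiagonal Gram matrix, so that each iteration reaches one new constraint. That device comes from lower bounds for first-order methods~\cite{Nes}. We combine it with auxiliary constraints that make the algorithm traverse many chains one after another.

Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:lower} constructs the examples. Two proofs are deferred to the Appendix.

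\section{Algorithm}\label{sec:alg}

Throughout, $\delta>0$ is at most a sufficiently small absolute constant, and $n$ is at least a sufficiently large one. Jain and Yao~\cite[Appendix A]{JY} reduce any positive semidefinite program, at the cost of a factor $1+O(\delta^2)$, to the following \emph{special form}. We have $C=I$, all $b_i=1$ and $m\ge n$. Each $A_i$ is non-zero, and its non-zero eigenvalues lie in $[1/\gamma,1]$, where $\gamma=m^2/\delta^4$. All our inputs have this form. As in~\cite{JY}, all operations are taken to be exact.

Write $\lambda_j(M)$ for the $j$-th largest eigenvalue of $M$, and $N_l(M)$ for the sum of the eigenvalues that are at least $l$. Given $\beta>0$, let $\theta_k=(1+\beta)^k$ for $k\in\mathbb Z$, and call $[\theta_k,\theta_{k+1})$ \emph{band} $k$. We consider two variants of the algorithm in Figure~\ref{fig:alg}.
\begin{itemize}
\item \JY{} includes Step 3(c) and has $\beta=\delta^4/\ln^2n$ and $\tau=m^{-1/\delta^2}$. This is the algorithm of~\cite{JY}.
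\item \LN{} omits Step 3(c). Any $0<\beta\le\delta/2$ and $0<\tau\le m^{-1/\delta}$ are \emph{admissible}. The defaults are $\beta=\delta/2$ and $\tau=m^{-1/\delta}$.
\end{itemize}
Our bounds hold for every choice of $a_*$ allowed by Step 3(d). We put $V=\beta^{-1}\ln(1/\tau)$.

\begin{figure}[ht]
\noindent\hrulefill
\begin{enumerate}
\item Set $t=0$ and $X_0=0$.
\item Set $y_i^t=\exp(-\tr A_iX_t)$ and $M_t=\sum_iy_i^tA_i$.
\item If $\sum_iy_i^t>\tau$, perform an iteration:
\begin{enumerate}
\item Let $k$ be the band that contains $\|M_t\|$.
\item Set $\thr=k$.
\item (\JY{} only.) While $N_{\theta_{\thr-1}}(M_t)\ge(1+\frac25\delta^2)N_{\theta_{\thr}}(M_t)$, decrease $\thr$ by one.
\item Let $\Pi_t$ be the spectral projector of $M_t$ for $[\theta_{\thr},\infty)$. Put $a_i=\tr A_i\Pi_t$ and $W=\sum_iy_i^ta_i=\tr M_t\Pi_t$. Choose $a_*\in\{a_1,\dots,a_m\}$ with
\[
\sum_{i:\,a_i\ge a_*}y_i^ta_i\ \ge\ \delta W\ \ge\sum_{i:\,a_i>a_*}y_i^ta_i .
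\]
\item Set $X_{t+1}=X_t+(2\delta/a_*)\Pi_t$, increase $t$ by one, and return to Step 2.
\end{enumerate}
\item Output $X^*=X_t/\min_i\tr A_iX_t$, and the vector $y^*$ of largest sum among all $y^s/\|M_s\|$, $s\le t$.
\end{enumerate}
\noindent\hrulefill
\caption{Eigenvalue thresholding.}\label{fig:alg}
\end{figure}

\section{Analysis}\label{sec:analysis}

When an iteration is fixed, we drop the index $t$ and mark the next values with a prime. Thus
\begin{equation}\label{eq:update}
y_i'=y_i\exp(-2\delta a_i/a_*).
\end{equation}
We write $r$ for the rank of $\Pi$, and put $G=\sum_{i:\,a_i\ge a_*}y_iA_i$.

\subsection{Optimality}

The arguments of this subsection are those of~\cite{LN,JY}. We include them because our parameters differ.

\begin{claim}\label{cl:basic}
The following hold in every iteration.
\begin{enumerate}
\item For \LN, $\|M\|<(1+\beta)\theta_{\thr}$. For \JY, $\|M\|\le(1+\delta^2/4)\theta_{\thr-1}$.
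\item $\tau/(2\gamma n)\le\theta_{\thr-1}\le\|M\|\le m$. Hence $\thr$ takes $O(V)$ values.
\item $0\le G\le M$, $M'\le M-\delta G$ and $\tr\Pi G\ge\delta W$.
\end{enumerate}
\end{claim}
\begin{proof}
Part 1 is immediate for \LN. In Step 3(c), the quantity $N_{\theta_\thr}(M)$ stays between $\|M\|$ and $n\|M\|$. So $\thr$ is decreased at most $3\delta^{-2}\ln n$ times, and $\|M\|/\theta_{\thr-1}\le\exp(4\delta^2/\ln n)$. For Part 2, use $n\|M\|\ge\tr M\ge\sum_iy_i/\gamma>\tau/\gamma$ and $\ln(2\gamma mn/\tau)=O(\ln(1/\tau))$. Part 3 follows from Step 3(d) and $1-e^{-2\delta}\ge\delta$.
\end{proof}

\begin{theorem}
For both variants, $X^*$ and $y^*$ are feasible and $\tr X^*\le(1+5\delta)\sum_iy_i^*$.
\end{theorem}
\begin{proof}
Feasibility is clear. Let $v=\sum_iy^*_i$. We have $1-e^{-u}\ge(1-\delta)u$ for $0\le u\le2\delta$, and $W\ge(1-\delta)\|M\|r$. Keeping only the decrease of the weights with $a_i\le a_*$, we get
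\[
\sum_iy_i'\le\sum_iy_i-(1-\delta)^2\frac{2\delta}{a_*}W\le\Big(\sum_iy_i\Big)\exp\Big(-\frac{(1-\delta)^3\tr(X'-X)}{v}\Big).
\]
Let $s\le\tau$ be the final sum of the weights. The final $X$ then has $\tr X\le(1-\delta)^{-3}v\ln(m/s)$. It also has $\tr A_iX\ge\ln(1/s)\ge\delta^{-1}\ln m$ for all $i$. Therefore $\tr X^*\le(1+\delta)(1-\delta)^{-3}v$.
\end{proof}

\subsection{Time complexity}

\begin{fact}[\cite{Bha}]\label{fact:cf}
For Hermitian $H$, we have $\lambda_j(H)\ge\mu$ if and only if $x^*Hx\ge\mu x^*x$ on some $j$-dimensional subspace. In particular, $H'\le H$ implies $\lambda_j(H')\le\lambda_j(H)$ for all $j$.
\end{fact}

The first lemma turns average progress on the large eigenvalues into an iteration bound.

\begin{lemma}\label{lem:count}
Let $\varphi:\mathbb R\to[0,\Gamma]$ be non-decreasing, and let $\Delta>0$. At most $\Gamma(1+\ln n)/\Delta$ iterations satisfy
\[
\sum_{j\le r}\big[\varphi(\lambda_j(M))-\varphi(\lambda_j(M'))\big]\ge\Delta r .
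\]
\end{lemma}
\begin{proof}
The potential $\sum_{j\le n}\varphi(\lambda_j(M))/j$ lies in $[0,\Gamma(1+\ln n)]$. By Fact~\ref{fact:cf}, none of its terms ever increases. Each such iteration lowers it by at least $\Delta$.
\end{proof}

The next lemma is the key step. Subtracting a matrix that overlaps the range of $H$ lowers the product of the positive eigenvalues of $H$, no matter how small they are.

\begin{lemma}\label{lem:det}
Let $0\le H\le\delta I$ have rank $r$ and range projector $\Pi$, and let $0\le E\le I$. There are $x_1,\dots,x_r\in[0,\ln2]$ such that
\[
\sum_{j\le r}x_j\ge\tfrac12\tr\Pi E\qquad\text{and}\qquad\lambda_j(H-\delta E)\le e^{-x_j}\lambda_j(H)\quad\text{for all }j\le r .
\]
\end{lemma}
\begin{proof}
Let $U=(I+E)^{-1/2}$, so that $I/2\le U^2\le I-E/2$. Define $x_j$ by
\[
e^{-x_j}\lambda_j(H)=\lambda_j(UHU)=\lambda_j(H^{1/2}U^2H^{1/2}).
\]
Fact~\ref{fact:cf} gives $0\le x_j\le\ln2$. Taking determinants on the range of $\Pi$,
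\[
e^{-\sum_jx_j}=\det(\Pi U^2\Pi)\le\exp(\tr\Pi U^2-r)\le\exp(-\tfrac12\tr\Pi E).
\]
Let $\mu=\lambda_j(H-\delta E)$. We may assume $\mu>0$. Since $\mu\le\delta$, on some $j$-dimensional subspace we have
\[
x^*Hx\ge\mu x^*x+\delta x^*Ex\ge\mu\,x^*(I+E)x .
\]
The substitution $x=Uz$ gives $\lambda_j(UHU)\ge\mu$.
\end{proof}

Claim~\ref{cl:basic}(3) uses only the constraints with $a_i\ge a_*$. The following lemma uses all of them, and this is what makes Step 3(c) dispensable.

\begin{lemma}\label{lem:floor}
Let $\nu=\delta/(8\gamma n^2)$. In every iteration, $M'\le M-4\nu\theta_\thr\Pi$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_\thr$. Take $x$ with $\Pi x\ne0$ and let $z=\Pi x/\|\Pi x\|$. Then $z^*A_iz\le a_i$. Since $\Pi$ commutes with $M$,
\[
\theta\|\Pi x\|\le z^*Mx\le\sum_iy_i\sqrt{a_i}\sqrt{x^*A_ix}.
\]
The inequality $1-e^{-u}\ge u/(1+u)$ gives $a_i\le(a_i+\frac{a_*}{2\delta})(1-e^{-2\delta a_i/a_*})$. By Cauchy--Schwarz and~\eqref{eq:update},
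\[
\theta^2x^*\Pi x\le\Big(W+\frac{a_*}{2\delta}\sum_iy_i\Big)\,x^*(M-M')x .
\]
Now $W\le2n\theta$, $a_*\le n$ and $\sum_iy_i\le\gamma\tr M\le2\gamma n\theta$. So the bracket is at most $2\gamma n^2\theta/\delta$.
\end{proof}

We can now bound the number of iterations.

\begin{theorem}\label{thm:upper}
On every input in special form, \JY{} makes $O(V\delta^{-1}\log n)$ iterations, and \LN{} with admissible parameters makes $O(V\delta^{-1}\log n\log(m/\delta))$ iterations.
\end{theorem}
\begin{proof}
\emph{Variant \LN.} Fix a value of $\thr$ and rescale $M$ so that $\theta_\thr=1$. For an iteration with this threshold, let $\mu_j=\lambda_j(M)-1\in[0,\beta)$ for $j\le r$. Let $H$ have range projector $\Pi$, the same eigenvectors as $M$, and eigenvalues $\max\{\mu_j,\nu\}$. Let $E=G/2$. By Claim~\ref{cl:basic},
\[
0\le E\le I,\qquad M'-I\le H-\delta E,\qquad\tr\Pi E\ge\delta r/2 .
\]
So Lemma~\ref{lem:det} yields numbers $x_j$ with $\sum_jx_j\ge\delta r/4$.

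Put $\varphi(x)=0$ for $x<1$ and $\varphi(x)=\ln(2\max\{x-1,\nu\}/\nu)$ for $1\le x\le1+\delta$, and keep $\varphi$ constant beyond $1+\delta$. We claim that $\varphi(\lambda_j)$ drops by at least $x_j$ for each $j\le r$.
\begin{itemize}
\item If $\mu_j>2\nu$, then $\lambda_j(M')-1\le e^{-x_j}\mu_j$ and $e^{-x_j}\mu_j>\nu$, which gives the claim.
\item If $\mu_j\le2\nu$, then $M-4\nu\Pi$ has fewer than $j$ eigenvalues that are at least $1$. By Lemma~\ref{lem:floor}, $\lambda_j(M')<1$. So the drop is at least $\ln2\ge x_j$.
\end{itemize}
By Lemma~\ref{lem:count}, this threshold is used at most $4\delta^{-1}(1+\ln n)\ln(16\gamma n^2)$ times. There are $O(V)$ thresholds.

\emph{Variant \JY.} Fix an iteration and rescale so that $\theta_{\thr-1}=1$. Let $H$ be the positive part of $M-I$. Let $\bar r\ge r$ be its rank and $\mu_j$ its eigenvalues. Then $\|H\|\le\delta$, and $\mu_j\ge\beta$ for $j\le r$. Since Step 3(c) has ended,
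\[
\bar r-r\le\tfrac25\delta^2N_{1+\beta}(M)\le\delta^2r .
\]
Apply Lemma~\ref{lem:det} with $E=G/2$ as before. We get $\sum_{j\le r}x_j\ge\delta r/4-\delta^2r\ge\delta r/8$. For $j\le r$ we have $\lambda_j(M')\le1+e^{-x_j}\mu_j$ and
\[
\ln\frac{1+\mu_j}{1+e^{-x_j}\mu_j}\ge\frac{(1-e^{-x_j})\mu_j}{1+\mu_j}\ge\frac{\beta x_j}4 .
\]
Return to the original scale and let $l=\tau/(2\gamma n)$. Take $\varphi(x)=\ln(x/l)$ on $[l,m]$, extended by constants on both sides. By Claim~\ref{cl:basic}(2), every iteration satisfies the condition of Lemma~\ref{lem:count} with $\Delta=\beta\delta/32$. Here $\Gamma=O(\ln(1/\tau))$, and the bound follows.
\end{proof}

For comparison we record the bounds for linear programs. The proof is in Appendix~\ref{sec:deferred}.

\begin{theorem}\label{thm:comm}
If moreover the $A_i$ commute, then \JY{} makes $O(V\log(m/\delta))$ iterations and \LN{} makes $O(V\delta^{-1}\log n)$ iterations.
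\end{theorem}

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Consider \JY, or \LN{} with any admissible parameters. Let $\Lambda=\max\{1/\beta,\ln(1/\tau)\}$, assume $m\ge n\ge\Lambda^{C_0}$, and put $L_0=\min\{\ln n,\ \ln m/\ln\Lambda\}$. Then there is an instance in special form, consisting of $m$ real $n\times n$ matrices, on which the number of iterations is
\[
\Omega(V\delta^{-1}L_0)\ \text{ for \JY},\qquad\Omega(V\delta^{-1}L_0\log m)\ \text{ for \LN}.
\]
\end{theorem}

For \JY{} we have $V=\delta^{-6}\ln^2n\ln m$, and for \LN{} with default parameters $V=2\delta^{-2}\ln m$. In both cases $\ln\Lambda=\Theta(\ln(\delta^{-1}\ln m))$. So Theorems~\ref{thm:upper}, \ref{thm:comm} and~\ref{thm:lower} give the table in the introduction.

The instance has three layers. A \emph{chain} keeps one eigenvalue above the threshold for $S$ iterations. A \emph{block} consists of $L$ chains, which the algorithm traverses one at a time. A system of \emph{clocks} places $\Omega(V)$ blocks at different heights and removes each one after it has been used.

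Let $L=\lfloor10^{-5}L_0\rfloor$, $\omega=100\delta$ and $\alpha=\sqrt{1-\omega}$. Choose
\[
\begin{array}{lllll}
\text{for \LN:}&S=\lfloor10^{-5}\delta^{-1}\ln m\rfloor,&\eta=\min\{\beta,\delta^4\},&\zeta=\eta\alpha^{2S}/2,&J=1;\\[2pt]
\text{for \JY:}&S=\lfloor1/(4\omega)\rfloor,&\eta=3\beta/2,&\zeta=\beta,&J=2.
\end{array}
\]
Then $L\ge1$ and $S\ge2$. For \JY{} we have $\alpha^{2S}\ge3/4$. Hence in both cases
\begin{equation}\label{eq:par}
\eta\le2\delta^4,\qquad\eta-\zeta<\beta,\qquad\zeta\le0.9\,\eta\alpha^{2S},\qquad1-\zeta<(1+\beta)^{1-J}.
\end{equation}
Finally, put
\[
\kappa=\frac{\eta^2}{81LS},\qquad K=\frac{4LS}\kappa,\qquad\rho=\alpha^{4S}K^{-L-1}.
\]

\subsection{Chains}

Take unit vectors $v_1,\dots,v_S\in\mathbb R^S$ with $\langle v_s,v_{s'}\rangle=\alpha^{|s-s'|}$. This Gram matrix is the one of Kac, Murdock and Szeg\H o~\cite{KMS}. As direct multiplication shows, its inverse is $T/\omega$, where $T$ is tridiagonal with diagonal $(1,1+\alpha^2,\dots,1+\alpha^2,1)$ and off-diagonal entries $-\alpha$.

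Define $u_1,\dots,u_S$ by $\langle u_s,v_s\rangle=\sqrt\omega$ and $\langle u_s,v_{s'}\rangle=0$ for $s'\ne s$. Their Gram matrix is $T$. So $1\le\|u_s\|^2\le2$, and Gershgorin's theorem gives
\begin{equation}\label{eq:frame}
\frac{\omega^2}4I\le(1-\alpha)^2I\le\sum_su_su_s^*\le4I .
\end{equation}
Let $F=(1-\zeta)I+\eta v_1v_1^*-\frac18\sum_su_su_s^*$. Then $I/4\le F\le2I$. A chain starts as the sum of $F$ and the matrices $\frac18u_su_s^*$. After their weights have been lowered, it becomes
\[
Z=(1-f)F+\sum_s(\tfrac18-d_s)u_su_s^*=(1-\zeta)I+\eta v_1v_1^*-\sum_sd_su_su_s^*-fF ,
\]
with $f\ge0$ and $0\le d_s\le1/8$. For $1\le h\le S+1$, we say that $Z$ is in \emph{stage} $h$ if
\[
d_s\ge\delta/8\ \text{ for }s<h,\qquad d_s\le\kappa\alpha^{4s}\ \text{ for }s\ge h,\qquad2f\le\kappa\alpha^{4S}.
\]
The following lemma says that in stage $h$ the top eigenvector overlaps essentially only $u_h$. Its proof is a direct calculation, given in Appendix~\ref{sec:deferred}.

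\begin{lemma}\label{lem:chain}
Always $\lambda_2(Z)\le1-\zeta$. In stage $S+1$ also $\lambda_1(Z)\le1-\zeta$. In stage $h\le S$ we have $1\le\lambda_1(Z)<1+\beta$, and for a unit top eigenvector $v$ the overlaps $z_s=\langle u_s,v\rangle$ satisfy
\[
z_h^2\ge\frac\omega2,\qquad z_s^2\le16\delta^3\ \text{ for }s<h,\qquad z_s^2\le\frac{\kappa\alpha^{4s}}{LS}\ \text{ for }s>h .
\]
\end{lemma}

\subsection{Blocks}

Let $n_\ell=2^{L-\ell}$ for $1\le\ell\le L$. The space of a block is the orthogonal sum of the \emph{levels} $\mathbb R^S\otimes\mathbb R^{n_\ell}$ and the span of one more unit vector $g$, the \emph{marker}. Its dimension is $n_0\le2^LS$. The block has $LS+1$ constraints, each with a \emph{shape} $\tilde A_i$ and a \emph{rate} $\rho_i$.
\begin{itemize}
\item Constraint $(\ell,s)$ has rate $K^{-\ell}$. Its shape is $\frac18u_su_s^*\otimes I$ on level $\ell$, plus $\rho gg^*$.
\item The \emph{slow} constraint has rate $\rho$. Its shape is $F\otimes I$ on every level, plus $(1+\beta)^{1/2-J}gg^*$.
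\end{itemize}
On the block space, $A_i$ equals $\sigma\rho_i\tilde A_i$, where $\sigma>0$ is fixed below. The block space will be invariant under these constraints, and all other constraints will vanish on it. The block is \emph{fresh at $k$} if $y_i\sigma\rho_i=\theta_{k+J}$ for each of its constraints. In that case $M$ equals $\theta_{k+J}\,Z\otimes I$ on each level, with $f=0$ and all $d_s=0$.

\begin{lemma}\label{lem:block}
Suppose that a block is fresh at $k$, and that all eigenvalues of $M$ outside its space are below $\theta_{k+1}$. Unless the algorithm stops, the range of $\Pi$ lies in the block space for the next $LS$ iterations. After these iterations $\|M\|<\theta_{k+1}$, and the eigenvalue of $M$ on the marker is in band $k$.
\end{lemma}
\begin{proof}
Let $\theta=\theta_{k+J}$. We use induction over the pairs $(\ell,h)$ with $h\le S$, in lexicographic order. The hypothesis is that the levels before $\ell$ are in stage $S+1$, level $\ell$ is in stage $h$, and the later levels are in stage $1$. Along the way we show that each iteration uses at most a $1/(LS)$ fraction of every upper bound in the definition of the stages.

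The eigenvalue on the marker, divided by $\theta$, is within $f+LS\rho\le\kappa<\beta/8$ of $(1+\beta)^{1/2-J}$. So this eigenvalue lies in band $k$. By Lemma~\ref{lem:chain} and~\eqref{eq:par}, each level $\ell'\ge\ell$ has exactly $n_{\ell'}$ eigenvalues in band $k+J$, and all other eigenvalues of $M$ are below $\theta_{k+1}$. For \JY{} this means that band $k+J-1$ is empty, so Step 3(c) does nothing. In both variants, then, $\Pi$ projects onto the top eigenspaces of the levels $\ell'\ge\ell$. Its rank is below $2n_\ell$, and $W\le3\theta n_\ell$.

Let $a$ be the value of $a_i$ for constraint $(\ell,h)$. Then $a=\sigma K^{-\ell}n_\ell z_h^2/8\ge\sigma K^{-\ell}n_\ell\omega/16$. The other non-zero values $a_i$ satisfy
\[
\frac{a_i}a\le
\begin{cases}
2z_s^2/\omega&\text{for }(\ell,s)\text{ with }s\ne h,\\
2z_s^2/(K\omega)&\text{for }(\ell',s)\text{ with }\ell'>\ell,\\
64\alpha^{4S}/(K\omega)&\text{for the slow constraint,}
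\end{cases}
\]
where $z_s$ is the overlap in the level concerned. All these ratios are below $1$, by Lemma~\ref{lem:chain} and $z_s^2\le2$. Constraint $(\ell,h)$ contributes
\[
\theta(\tfrac18-d_h)z_h^2n_\ell\ge\theta\omega n_\ell/32>\delta W
\]
to $W$. Step 3(d) therefore forces $a_*=a$.

By~\eqref{eq:update}, the weight of $(\ell,h)$ is multiplied by $e^{-2\delta}$, which makes its $d_h$ at least $\delta/8$. Any other $d_s$ grows by at most $\delta a_i/(4a)$. This is at most $z_s^2$ in level $\ell$, and at most $z_s^2/K$ in later levels. Consequently:
\begin{itemize}
\item if $s$ exceeds the stage of its level, then $d_s$ grows by at most $\kappa\alpha^{4s}/(LS)$;
\item in a later level, $d_1$ grows by at most $2/K\le\kappa\alpha^4/(LS)$;
\item $2f$ grows by at most $256\delta\alpha^{4S}/(K\omega)\le\kappa\alpha^{4S}/(LS)$.
\end{itemize}
No $d_s$ decreases, and there are $LS$ iterations in all. So level $\ell$ advances to stage $h+1$, and the other levels keep their stages. At the end all levels are in stage $S+1$. By Lemma~\ref{lem:chain} and~\eqref{eq:par}, their eigenvalues are then below $\theta_{k+1}$, and the estimate for the marker still holds.
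\end{proof}

\subsection{Clocks}

Two tasks remain. The algorithm starts with all weights equal to $1$, so it must be led to make the blocks fresh. Also, a finished block must not disturb later ones. Both tasks are done by iterations in which $a_*$ is extremely small.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $B=m^{1/50}$, $\sigma=B^{-2}$, $Q=\lfloor\delta/(2\beta)\rfloor\ge1$ and $R=\lceil10n_0/\delta^2\rceil$. For $p\ge0$ let
\[
c_p=(1+\beta)^{3/2}e^{-2\delta p/Q},
\]
and let $k_p$ be the band of $c_p$. Since $4\beta\le2\delta/Q\le8\beta$, we have $k_{p+1}\le k_p-4$. We create one block for each $p$ with $\tau<c_p\le B^{-4}$. The number of blocks is between $V/10$ and $\Lambda^2$.

We have $L,S,Q,1/\delta\le\Lambda$ and $\eta\ge\Lambda^{-4}$. Hence $K\le\Lambda^{13}$, and the blocks have $m'\le\Lambda^5$ constraints in total. The choice of $L$ and $S$ gives $K^{L+1}\le m^{0.001}$, $\alpha^{-4S}\le m^{0.005}$ and $2^L\le n^{0.001}$. So for large $C_0$,
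\[
\Lambda,\ R,\ m',\ 1/\rho\ \le\ B,
\]
and $B$ exceeds any given absolute constant.

\emph{The instance.} The space is the orthogonal sum of the block spaces, $Q$ \emph{clock spaces} of dimension $R$, and the span of a unit vector $g_0$. Its dimension is at most $n$, and we pad it with zeros. There are three kinds of constraints.
\begin{enumerate}
\item There are two \emph{starting} constraints, $g_0g_0^*$ and $(c_0-1)g_0g_0^*$.
\item For $0\le q<Q$, \emph{clock} $q$ consists of $m_q$ copies of $(c_q/m_q)I$ on the $q$-th clock space. We choose $m_q\ge m/(2Q)$ so that the instance has exactly $m$ constraints. Each copy has trace $\chi_q=Rc_q/m_q\in[1/m,B^3/m]$.
\item For a constraint $i$ of block $p$, let $w_i=\theta_{k_p+J}/(\sigma\rho_i)$ and
\[
A_i=\sigma\rho_i\tilde A_i+\frac{\chi_0\ln(1/w_i)}{2\delta}\,g_0g_0^* .
\]
Here $c_p\le w_i\le2B^3c_p$. Hence $1\le\ln(1/w_i)\le B$, and the coefficient of $g_0g_0^*$ lies in $[1/m,B^5/m]$. On the block space, the non-zero eigenvalues of $A_i$ lie in $[B^{-4},2B^{-2}]$. In particular $g^*A_ig\ge B^{-4}$ for the marker $g$ of the block.
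\end{enumerate}
All non-zero eigenvalues of all constraints lie in $[1/(2m),1]$, so the instance is in special form.

\emph{Clock iterations.} Suppose that $\|M\|$ is in band $k$, and that clock $q$ has its eigenvalue in this band. Suppose also that at most $n_0$ eigenvalues outside this clock space are at least $\theta_{k-1}$. These sum to at most $2n_0\theta_k\le\delta^2R\theta_k/5$. So Step 3(c) does nothing, and the copies in clock $q$ contribute more than $(1-\delta)W$ to $W$. This forces $a_*=\chi_q$. We call such an iteration a \emph{clock iteration}.

A clock iteration multiplies the eigenvalue of the clock by exactly $e^{-2\delta}$. Afterwards, every constraint that had $a_i\ge B^{-4}$ has weight at most $\exp(-2\delta m/B^7)\le\exp(-B^{40})$. We call a constraint with such a small weight \emph{dead}.

\emph{The first iteration.} Initially, clock $0$ has eigenvalue $c_0$, and $g_0$ has an eigenvalue in $[c_0,c_0+B^6/m]$. Both are in band $k_0$. The other clocks are below $\theta_{k_0-1}$, and the eigenvalues on the block spaces are at most $2/B$. So the first iteration is a clock iteration, and $\Pi$ projects onto clock space $0$ and $g_0$. It kills the two starting constraints. By~\eqref{eq:update}, it sets the weight of each block constraint to exactly $w_i$.

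\emph{Later iterations.} We show that for every $p\ge1$ with $c_p>\tau$, the algorithm reaches the following state.
\begin{itemize}
\item The clocks have eigenvalues $c_p,\dots,c_{p+Q-1}$.
\item Every block $p'\ge p$ is fresh at $k_{p'}$.
\item The starting constraints and the constraints of the earlier blocks are dead.
\end{itemize}
We have just proved this for $p=1$. Assume it for $p$. While a clock has eigenvalue $c_p$, we have $\sum_iy_i\ge\|M\|>\tau$, so the algorithm does not stop.

All eigenvalues outside this clock and block $p$ are below $\theta_{k_p-1}$. Indeed, a clock or block with index $p'>p$ has eigenvalues below $\theta_{k_{p'}+3}\le\theta_{k_p-1}$. The dead constraints contribute at most $(B+2)\exp(-B^{40})\le c_p/8$ in norm, because $c_p>\tau\ge e^{-B}$. The remaining constraints contribute at most $B\cdot2B^3c_p\cdot B^5/m\le c_p/8$ on $g_0$.

If block $p$ exists, Lemma~\ref{lem:block} now gives $LS$ iterations that change only the weights of this block. Whether or not the block exists, a clock iteration follows. It moves the clock from $c_p$ to $c_{p+Q}$. If block $p$ exists, its marker is in the range of $\Pi$, so all its constraints die. No other weight changes, and we have reached the state for $p+1$.

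The algorithm therefore makes at least $LS\cdot V/10$ iterations, which proves the theorem.
\end{proof}

\appendix

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The bound on $\lambda_2(Z)$ follows from $Z\le(1-\zeta)I+\eta v_1v_1^*$. In stage $S+1$, inequality~\eqref{eq:frame} gives $\sum_sd_su_su_s^*\ge(\delta\omega^2/32)I\ge\eta I$. Hence $Z\le(1-\zeta)I$.

Now let $h\le S$ and write $\lambda_1(Z)=1-\zeta+\mu$. Then $\mu\le\eta$. Testing with $v_h$ gives
\begin{equation}\label{eq:mu}
\mu\ge\eta\alpha^{2(h-1)}-\omega d_h-2f\ge\eta\alpha^{2(h-1)}-2\kappa\alpha^{4h}\ge0.9\,\eta\alpha^{2(h-1)}.
\end{equation}
By~\eqref{eq:par}, $1\le\lambda_1(Z)<1+\beta$. With $\xi=\langle v_1,v\rangle$, the eigenvalue equation is
\begin{equation}\label{eq:eig}
\mu v=\eta\xi v_1-\sum_sd_sz_su_s-fFv .
\end{equation}

Let $s>h$ and take the inner product of~\eqref{eq:eig} with $u_s$. The first term on the right vanishes. In the sum, only the indices $s-1,s,s+1$ contribute, and all of them are at least $h$. The absolute row sums of $T$ are at most $4$, and all overlaps are at most $\sqrt2$ in absolute value. So
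\[
\mu|z_s|\le4\sqrt2\,\kappa\alpha^{4(s-1)}+2\sqrt2f\le8\kappa\alpha^{4(s-1)} .
\]
By~\eqref{eq:mu} and $s\ge h+1$, we get $|z_s|\le9(\kappa/\eta)\alpha^{2s}$. Squaring gives $z_s^2\le\kappa\alpha^{4s}/(LS)$.

Next, take the inner product of~\eqref{eq:eig} with $v$. This gives $\mu+\sum_sd_sz_s^2\le\eta\xi^2$. Hence
\[
|\xi|\ge0.9\,\alpha^{h-1}\qquad\text{and}\qquad\sum_{s<h}z_s^2\le\frac{8\eta\xi^2}\delta\le16\delta^3\xi^2\le16\delta^3 .
\]

Finally, $v=\omega^{-1/2}\sum_sz_sv_s$, so $\sqrt\omega\,\xi=\sum_s\alpha^{s-1}z_s$. Since $\sum_s\alpha^{2(s-1)}\le1/\omega$, Cauchy--Schwarz bounds the contribution of the indices $s<h$ by $4\delta^{3/2}|\xi|/\sqrt\omega\le0.1\sqrt\omega\,|\xi|$. The indices $s>h$ contribute at most $9S(\kappa/\eta)\alpha^{h-1}\le0.1\sqrt\omega\,\alpha^{h-1}$. Therefore
\[
\alpha^{h-1}|z_h|\ge0.9\sqrt\omega\,|\xi|-0.1\sqrt\omega\,\alpha^{h-1}\ge0.71\sqrt\omega\,\alpha^{h-1},
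\]
and $z_h^2\ge\omega/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We may take all $A_i$ to be diagonal. Fix one of the $O(V)$ values of $\thr$, and rescale the weights so that $\theta_\thr=1$. We bound the number of iterations that use this threshold.

\emph{Variant \LN.} Put $\varphi(x)=0$ for $x<1$ and $\varphi(x)=\beta+\min\{x-1,\beta\}$ for $x\ge1$. The sum in Lemma~\ref{lem:count} then equals $\tr\varphi(M)-\tr\varphi(M')$. Each entry $M_{jj}\ge1$ drops by at least $\delta G_{jj}$. Since $G_{jj}\le2$, the value $\varphi(M_{jj})$ drops by at least $\min\{\beta,\delta G_{jj}\}\ge\beta G_{jj}/2$. The total drop is at least $\beta\delta r/2$. Lemma~\ref{lem:count} with $\Gamma=2\beta$ gives at most $4(1+\ln n)/\delta$ iterations.

\emph{Variant \JY.} Consider two iterations with this threshold, and mark the quantities of the later one with a hat. Then $\hat\Pi\le\Pi$, $\hat a_i\le a_i$ and $\hat y_i\le y_i$. Let $\mathcal I=\{i:a_i\ge a_*/2\}$. In the earlier iteration, each weight in $\mathcal I$ loses at least a $\delta/2$ fraction. By Claim~\ref{cl:basic}(1), a coordinate $j$ in the range of $\hat\Pi$ lost at most $\delta^2/4$ in that iteration. Hence $\sum_{i\in\mathcal I}y_i(A_i)_{jj}\le\delta/2$. Summing over these coordinates,
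\[
\sum_{i:\,\hat a_i\ge a_*/2}\hat y_i\hat a_i\le\frac{\delta\hat r}2<\delta\hat W .
\]
So $\hat a_*<a_*/2$. On the other hand, every iteration with this threshold has $a_*\le n$ and $1/2\le(1-\delta)W\le a_*\sum_iy_i\le2\gamma na_*$. Thus there are $O(\log(\gamma n))=O(\log(m/\delta))$ such iterations.
\end{proof}

\end{document}
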